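# BISUBMODULAR POLYHEDRA AS PROJECTIONS AND AS SECTIONS OF BASE POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract** A bisubmodular polyhedron on $n$ elements is defined by inequalities indexed by signed subsets, with a bisubmodular right-hand side. The polyhedron of a bidirected network is both a section and a projection of a base polyhedron on $2n$ elements, its signed covering. We show that neither kind of representation has polynomial size in general, whatever base polyhedron and affine map are used.

For projections we prove a dichotomy. If a delta-matroid polytope has a signed covering, then so do all of its blow-ups. Otherwise its blow-ups are projections only of base polyhedra on exponentially many elements. This gives explicit even delta-matroids that need $2^{\Omega(n)}$ elements. If $k$ linear equations may be imposed before projecting, where $1\le k\le n/24$, a suitable even delta-matroid still needs $2^{\Omega(\sqrt{n/k})}$ elements. For sections we construct unbounded bisubmodular polyhedra that need $2^{\Omega(n^{1/5})}$ elements. The case of a projection of a section of unrestricted codimension remains open.

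## 1. Introduction

Let $V$ be a set of $n$ elements, and identify its signed subsets with the vectors in $3^V=\{0,\pm1\}^V$. A bisubmodular system $(\mathcal F,f)$, where $\mathcal F\subseteq 3^V$, determines the polyhedron

$$\mathrm P_*(f)=\{x\in\mathbf R^V\mid \forall s\in\mathcal F:\ \langle s,x\rangle\le f(s)\}. \tag{1.1}$$

Ando, Fujishige and Naitoh [2] studied systems for which (1.1) can be expressed through base polyhedra. For the cut function of a bidirected network they found a base polyhedron $B$ on $V\times\{+,-\}$ whose intersection with a subspace is a copy of $\mathrm P_*(f)$. This subspace is the fixed space of a symmetry of $B$, so $\mathrm P_*(f)$ is also a projection of $B$.

We ask how far this reduction extends when the base polyhedron and the maps may be chosen freely. Every polytope is both a projection and a section of a simplex, so the question is one of size. Let $\operatorname{proj}_k(P)$ be the least $|E|$ such that

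$$P=\pi(B\cap H) \tag{1.2}$$

for a base polyhedron $B\subseteq\mathbf R^E$, an affine subspace $H$ of codimension at most $k$ and an affine map $\pi$. Let $\operatorname{sec}(P)$ be the least $|E|$ such that

$$P=\{x\mid T(x)\in B\} \tag{1.3}$$

for a base polyhedron $B\subseteq\mathbf R^E$ and an affine map $T$. A representation (1.2) with $k=0$ turns linear optimization over $P$ into one run of the ordinary greedy algorithm. A representation (1.3) turns membership in $P$ into membership in a base polyhedron.

The particular construction on $V\times\{+,-\}$ is known to fail for some small examples. A delta-matroid of Duchamp [4, Section 4] has no enveloping matroid in the sense of Eur, Fink, Larson and Spink [7, Example 6.12]. Kolmogorov [13] showed that bisubmodular relaxations can be stronger than symmetric submodular ones. Iwamasa [12] showed that some bisubmodular functions cannot be expressed by network cuts when each variable is encoded separately. These results do not bound $\operatorname{proj}_k$ or $\operatorname{sec}$, since the maps in (1.2) and (1.3) may mix all the coordinates. Lower bounds on extension complexity do not apply either, since matroid polytopes can have exponential extension complexity [16]. Projections of flow polyhedra, in place of base polyhedra, were studied by Fiorini and Pashkovich [8].

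Section 2 collects the facts we need and defines the blow-up $D[N]$ of a delta-matroid $D$, in which each element is replaced by $2N+1$ copies. Section 3 treats the polytopes that have a signed covering.

Section 4 shows that $\operatorname{proj}_0$ of the polytope of $D[N]$ is $O(N)$ if the polytope of $D$ has a signed covering, and is $2^{\Theta(N)}$ otherwise (Theorem 4.2). Thus, on a class of delta-matroids closed under blow-ups, projections of subexponential size exist only when the signed covering already works. We extend the lower bound to $\operatorname{proj}_k$ (Theorem 4.5) and obtain the examples mentioned in the abstract (Corollary 4.6).

Section 5 constructs unbounded bisubmodular polyhedra on $n$ elements with $\operatorname{sec}(P)=2^{\Omega(n^{1/5})}$ (Theorem 5.3).

Each of our two families of examples has a small representation of the other kind. Hence we do not decide whether every bisubmodular polyhedron has a representation (1.2) of polynomial size when $k$ is unrestricted.

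Several tools are borrowed. Our two finite obstructions are variants of the classical pair of matroid extensions without an amalgam [15, Section 11.4]. The random reference points are adapted from metric decompositions [6], [14]. The use of information in Lemma 5.1 follows [3], and the ordering of a grid in Section 5 is a known construction of increasing sequences of tuples (see [11]).

## 2. Definitions and Preliminaries

We write $\chi_A$ for the characteristic vector of a set $A$, and $\chi_i$ for $\chi_{\{i\}}$. For a polyhedron $P$ put $h_P(s)=\sup\{\langle s,x\rangle\mid x\in P\}$, and let $P^s$ be the face on which the supremum is attained. Componentwise maximum and minimum are denoted by $\vee$ and $\wedge$, and $u^\pm=(\pm u)\vee0$. Lipschitz constants refer to the $\ell_1$-norm. We always put $m=|E|$.

### 2.1. Base polyhedra

A submodular system $(\mathcal D,g)$ on $E$ has the base polyhedron

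$$\mathrm B(g)=\{y\in\mathbf R^E\mid y(E)=g(E),\ \forall A\in\mathcal D:\ y(A)\le g(A)\}. \tag{2.1}$$

If it is bounded, i.e., if $\mathcal D=2^E$, we call it a *base polytope*. The following facts are standard [9], [10].

**(B1)** Translates, nonempty faces and nonempty intersections with boxes of base polyhedra on $E$ are base polyhedra on $E$.

**(B2)** If $y,y'$ lie in a base polyhedron $B$, then $y'-y$ is a nonnegative combination of vectors $\chi_j-\chi_i$ that are feasible directions of $B$ at $y$.

**(B3)** For a base polytope $B=\mathrm B(g)$ we have $h_B(\chi_A)=g(A)$. The function $h_B$ is linear on each cone $u(i_1)\ge\dots\ge u(i_m)$, and is submodular with respect to $\vee$ and $\wedge$. For any submodular $g:2^E\to\mathbf R\cup\{+\infty\}$, the extension $\hat g(u)=\int_0^1g(\{i\mid u(i)>\lambda\})\,d\lambda$ is convex and submodular on $[0,1]^E$.

**(B4)** Let $a,b:2^E\to\mathbf R$ be submodular, vanish at $\emptyset$ and satisfy

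$$b(A)+a(A')\ge b(A-A')+a(A'-A)\qquad(A,A'\subseteq E). \tag{2.2}$$

Then $\{y\mid\forall A:\ -a(A)\le y(A)\le b(A)\}$ is called a (bounded) *generalized polymatroid*. These polytopes include the base polytopes. They are preserved by translation, multiplication by a real number, vector sum, and replacing two coordinates by their sum. A nonempty intersection of one of them with $\{y\mid y(E)=0\}$ is a base polytope.

If $P$ in (1.2) is bounded, then by (B1) we may take $B$ bounded. We call an affine image of a base polytope on at most $m$ elements an *$m$-image*. Faces and affine images of $m$-images are $m$-images.

Equations that express a symmetry need not be counted in (1.2). Indeed, let $H_0$ be the fixed space of a finite group of affine symmetries of $B$, and let $\alpha$ be the average of the group elements. Then $B\cap H_0\cap H=\alpha(B\cap\alpha^{-1}(H))$.

### 2.2. Bisubmodular polytopes and delta-matroids

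For $s,s'\in3^V$, the vector $s\sqcup s'$ is the sign vector of $s+s'$. The vector $s\sqcap s'$ equals $s$ where $s$ and $s'$ agree, and is zero elsewhere. A *bisubmodular system* consists of a family $\mathcal F\ni0$ closed under these operations and a function $f$ on $\mathcal F$ with $f(0)=0$ and

$$f(s)+f(s')\ge f(s\sqcup s')+f(s\sqcap s').$$

If $\mathcal F=3^V$, we call $P=\mathrm P_*(f)$ a *bisubmodular polytope*. In this case $h_P=f$ on $3^V$, and $s,s'$ have a common maximizer on $P$ whenever $s\sqcap s'=s$ [10]. A function on $3^V$ is bisubmodular if it is submodular in each orthant and satisfies $f(s+\chi_v)+f(s-\chi_v)\ge2f(s)$ whenever $s(v)=0$ [1].

A *step* from $x\in\mathbf Z^V$ toward $x'$ changes one coordinate by one and decreases the distance to $x'$. A nonempty set $J\subseteq\mathbf Z^V$ is a *jump system* if, for $x,x'\in J$, every step from $x$ toward $x'$ either ends in $J$ or can be followed by a second such step ending in $J$. The convex hull $\mathrm P(J)$ of a finite jump system is a bisubmodular polytope [5].

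A *delta-matroid* is a jump system $D\subseteq\{0,1\}^V$. It is *even* if the coordinate sums of its members have the same parity. Products of delta-matroids are delta-matroids.

Let $W$ be partitioned into classes $W_v$ $(v\in V)$, and define $(\Sigma\xi)(v)=\xi(W_v)$. The following splitting construction is well known (cf. [5]).

**Lemma 2.1:** *If $J$ is a jump system, then $\{\xi\in\{0,1\}^W\mid\Sigma\xi\in J\}$ is empty or a delta-matroid.*

(Proof) Consider a step from $\xi$ toward $\xi'$ in the class $W_v$. If a step of the opposite sign toward $\xi'$ is available in $W_v$, take it as the second step. Otherwise the first step induces a step from $\Sigma\xi$ toward $\Sigma\xi'$. If that one needs a second step, in a coordinate $w$, then a step of the same sign toward $\xi'$ is available in $W_w$. □

For a delta-matroid $D$ on $V$ and $N\ge1$, take $W_v=\{v\}\times\{1,\dots,2N+1\}$ and define the *blow-up*

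$$D[N]=\{\xi\in\{0,1\}^W\mid\Sigma\xi-N\chi_V\in D\}. \tag{2.3}$$

It is a delta-matroid, and it is even if $D$ is. Moreover,

$$\mathrm P(D[N])=\{\xi\in[0,1]^W\mid\Sigma\xi-N\chi_V\in\mathrm P(D)\}. \tag{2.4}$$

To see this, let $\xi$ lie in the right-hand side, and write $x=\Sigma\xi-N\chi_V$ as a convex combination $\sum_{d\in D}\lambda_d\,d$. The polytope $\{\zeta\in[0,1]^{W_v}\mid N\le\zeta(W_v)\le N+1\}$ is integral. So $\xi|_{W_v}=(1-x(v))\xi_v^0+x(v)\xi_v^1$, where $\xi_v^j$ is a convex combination of $0/1$-vectors with $N+j$ ones. Then $\xi=\sum_d\lambda_d(\xi_v^{d(v)})_{v\in V}$ lies in $\mathrm P(D[N])$.

## 3. Signed Coverings

Put $\tilde V=V\times\{+,-\}$. For $x\in\mathbf R^V$, $y\in\mathbf R^{\tilde V}$ and $s\in3^V$ define

$$\tilde x(v,\sigma)=\sigma x(v),\qquad y^*(v,\sigma)=y(v,-\sigma),\qquad \rho(y)(v)=y(v,+)-y(v,-),$$

and $A_s=\{(v,\sigma)\mid s(v)=\sigma1\}$. We call a bisubmodular polytope $P$ *coverable* if there is a base polytope $B$ on $\tilde V$ such that

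$$B=-B^*,\qquad P=\{x\mid\tilde x\in B\}. \tag{3.1}$$

Such a $B$ is a *signed covering* of $P$. By (4.7) and Theorem 4.4 of [2], the polytope of a bidirected network with finite capacities is coverable.

**Lemma 3.1:** *If $B=\mathrm B(g)$ is a signed covering of $P$, then $P=\frac12\rho(B)$ and*

$$g(A)\ge h_P(\rho(\chi_A))\quad(A\subseteq\tilde V),\qquad g(A_s)=h_P(s)\quad(s\in3^V). \tag{3.2}$$

*Conversely, a bisubmodular polytope of the form $\rho(Q)$, with $Q$ a generalized polymatroid, is coverable.*

(Proof) For $y\in B$ and $x=\frac12\rho(y)$ we have $\tilde x=\frac12(y-y^*)\in B$. Since $\rho(\tilde x)=2x$ for all $x$, we get $P=\frac12\rho(B)$.

The inequality in (3.2) follows from $\tilde x(A)=\langle\rho(\chi_A),x\rangle$. The symmetry gives $g(\tilde V)=0$ and $g(\tilde V-A_{-s})=g(A_s)$. As $A_s\subseteq\tilde V-A_{-s}$, (B3) yields

$$2h_P(s)=h_B(\chi_{A_s}-\chi_{A_{-s}})=2g(A_s).$$

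For the converse, let $B$ be the intersection of the vector sum $Q+(-Q^*)$ with $\{y\mid y(\tilde V)=0\}$. If $x=\rho(y)$ with $y\in Q$, then $\tilde x=y-y^*\in B$. If $\tilde x\in B$, then $2x\in\rho(Q)+\rho(Q)$, so $x\in\rho(Q)$. Finally, $B=-B^*$, and $B$ is a base polytope by (B4). □

In particular, coverability is invariant under translation, and it implies $\operatorname{proj}_0(P)\le2|V|$.

**Lemma 3.2:** *There is an even delta-matroid $D_0$ on eight elements whose polytope is not coverable.*

(Proof) Put $L_1=\{1,2\}$, $L_2=\{3,4\}$, $L_3=\{5,6\}$ and $L=\{1,\dots,6\}$. Let $J$ consist of the vectors in $\{0,1\}^6\times\{0,\pm1\}$ of $\ell_1$-norm $1$ or $3$, other than

$$\chi_{L_1}\pm\chi_7,\qquad\chi_{L_2}\pm\chi_7,\qquad\chi_{L_3}+\chi_7. \tag{3.3}$$

We check that $J$ is a jump system. Let $x$ be reached by one step from a member of $J$ toward $x'\in J$. Let $S$ be the set of $v$ with $0\ne x(v)\ne x'(v)$.

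- If $\|x\|_1=0$, any second step will do.
- If $\|x\|_1=2$, a step in $S$ will do. If $S=\emptyset$, then $x'$ itself is one step away.
- If $\|x\|_1=4$, then $S\ne\emptyset$. If $|S|=1$, the step in $S$ reaches $x'$. Otherwise two different steps in $S$ give vectors whose supports share exactly two elements, and these cannot both occur in (3.3).

Suppose that $\mathrm B(g)$ is a signed covering of $\mathrm P(J)$. Identify $v\in L$ with $(v,+)$, put $p=(7,+)$ and $q=(7,-)$, and write unions by juxtaposition. By (3.2), $g\le2$ on $L_1p$, $L_1q$, $L_2p$, $L_2q$ and $L_3p$, and $g(Lq)\le3$. Submodularity and the lower bounds in (3.2) give, in turn,

$$\begin{aligned}
g(L_ipq)&\le g(L_ip)+g(L_iq)-g(L_i)\le2+2-2=2\quad(i=1,2),\\
g(pq)&\le g(L_1pq)+g(L_2pq)-g(L_1L_2pq)\le2+2-3=1,\\
g(L_3pq)&\le g(L_3p)+g(pq)-g(p)\le2+1-1=2,\\
g(L_3q)&\le g(L_3pq)+g(Lq)-g(Lpq)\le2+3-3=2.
\end{aligned}$$

But $\chi_{L_3}-\chi_7\in J$, so $g(L_3q)\ge3$. Hence $\mathrm P(J)$ is not coverable.

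Let $D_0=\{\xi\in\{0,1\}^8\mid(\xi_1,\dots,\xi_6,\xi_7+\xi_8-1)\in J\}$. This is an even delta-matroid by Lemma 2.1. If $\mathrm P(D_0)$ were coverable, then so would be $\mathrm P(J)$, by Lemma 3.1 and (B4). □

The map $\rho$ sends each $\chi_{(v,\sigma)}$ to a point on a coordinate axis. The next lemma says that any projection onto a non-coverable polytope must make substantial use of points off the axes. Given points $q_i$ $(i\in E)$ and a function $\theta$, write

$$\theta[y]=\sum_{i\in E}y(i)\theta(q_i).$$

**Lemma 3.3:** *For each non-coverable bisubmodular polytope $P\subseteq\mathbf R^V$ there is an $\eta>0$ with the following property. Let an affine map with linear part $y\mapsto\sum_iy(i)q_i$ send a base polytope $B$, on any number of elements, onto $P$. Let $y_x\in B$ be a preimage of each vertex $x$. Then*

$$|\theta[y_x-y_{x'}]|>\eta$$

*for some vertices $x,x'$ and some $1$-Lipschitz $\theta:\mathbf R^V\to\mathbf R$ that vanishes on the coordinate axes.*

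(Proof) Suppose that there are counterexamples for a sequence $\eta\to0$. After translations, $0$ is a vertex of $P$ and $y_0=0$. In each counterexample put $H(\theta)=\max_{y\in B}\theta[y]$. Then $H$ is nonnegative and subadditive, it is submodular by (B3), and $H(\langle s,\cdot\rangle)=h_P(s)$. In particular,

$$H(\theta^+)+H(-\theta^-)\le H(\theta). \tag{3.4}$$

For $A\subseteq\tilde V$ put $\theta_A(q)=\sum_{(v,\sigma)\in A}(\sigma q(v))^+$. For an integer $K\ge1$, let $\mathcal T_K(A)$ be the set of $K$-Lipschitz functions that agree with $\theta_A$ on the axes. It contains $\theta_A$. Define

$$b_K(A)=\inf_{\theta\in\mathcal T_K(A)}H(\theta),\qquad a_K(A)=\inf_{\theta\in\mathcal T_K(A)}H(-\theta),\qquad\zeta_x(u)=\theta_{\{u\}}[y_x]\quad(u\in\tilde V).$$

By (3.4) and subadditivity, all these numbers are at most $\sum_{v,\sigma}h_P(\sigma\chi_v)$ in absolute value. Pass to a subsequence along which they all converge, and use the same symbols for the limits. Let $a$ and $b$ be the limits of the nonincreasing, nonnegative sequences $a_K$ and $b_K$. Both vanish at $\emptyset$.

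Let $\theta\in\mathcal T_K(A)$ and $\theta'\in\mathcal T_K(A')$. Then $\theta\vee\theta'\in\mathcal T_K(A\cup A')$ and $\theta\wedge\theta'\in\mathcal T_K(A\cap A')$. Hence $a$ and $b$ are submodular. Also,

$$H(\theta)+H(-\theta')\ge H(\theta-\theta')\ge H((\theta-\theta')^+)+H(-(\theta-\theta')^-),$$

where $(\theta-\theta')^+\in\mathcal T_{2K}(A-A')$ and $(\theta-\theta')^-\in\mathcal T_{2K}(A'-A)$. Letting $K\to\infty$ gives (2.2). So $a$ and $b$ define a generalized polymatroid $Q$.

For $s\in3^V$ we have $\langle s,\cdot\rangle^\pm\in\mathcal T_1(A_{\pm s})$. By (3.4), every $\zeta\in Q$ satisfies

$$\langle s,\rho(\zeta)\rangle=\zeta(A_s)-\zeta(A_{-s})\le b(A_s)+a(A_{-s})\le h_P(s).$$

Thus $\rho(Q)\subseteq P$.

If $\theta\in\mathcal T_K(A)$, then $\theta-\theta_A$ is $(K+1)$-Lipschitz and vanishes on the axes. Hence $|\zeta_x(A)-\theta[y_x]|\le(K+1)\eta$ in each counterexample. In the limit, $-a_K(A)\le\zeta_x(A)\le b_K(A)$ for all $K$, so $\zeta_x\in Q$. Since $\rho(\zeta_x)=x$, we obtain $\rho(Q)=P$. This contradicts Lemma 3.1. □

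## 4. Projections of Base Polyhedra

### 4.1. A dichotomy for blow-ups

Let $D$ be a delta-matroid on $V$, and put $P_N=\mathrm P(D[N])$. Define

$$Y_0=V\times\{1,2,3\},\qquad U_0=V\times\{4,\dots,N+2\},$$

$$F_0=\{\xi\in P_N\mid\xi=\chi_{U_0}\text{ on }W-Y_0\}.$$

In each class, $N-1$ coordinates are fixed to one and $N-1$ to zero. So $F_0$ is a face of $P_N$ and a copy of $P_1$. Let $\tau$ be a uniformly random permutation of $W$ that preserves each class. Then $\tau F_0$ is also a face of $P_N$.

**Lemma 4.1:** *If $\mathrm P(D)$ is not coverable, there is a constant $C=C(D)$ such that, for every $N\ge1$ and every $m$-image $Q\subseteq\mathbf R^W$,*

$$\Pr[\tau F_0\text{ is a face of }Q]\le\frac{C\ln m}{N}. \tag{4.1}$$

(Proof) An edge of $\tau F_0$ says little about which other coordinates are free in $\tau F_0$. We use this to move most of the relevant points onto the axes, and then apply Lemma 3.3.

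*Step 1: a list of edges.* Call two members of a delta-matroid *close* if they differ in one coordinate, or if they differ in two and neither of the two $0/1$-vectors between them is a member. The segment joining a close pair is the intersection of the polytope with a face of the cube, so it is an edge. By the definition of a jump system, the close pairs form a connected graph on $D$. Fix a spanning tree of it.

For $x\in D$, let $\xi_x\in F_0$ have the values $x(v),0,1$ at $(v,1),(v,2),(v,3)$. We form a list $\mathcal L$ of pairs. For a tree edge $xx'$ whose ends differ in one coordinate, list $(\xi_x,\xi_{x'})$. If the ends differ in $v$ and $w$, name them so that $x(v)=0$. Put $\xi''=\xi_{x'}-\chi_{(v,1)}+\chi_{(v,2)}$, and list

$$e_1=(\xi_x,\xi_{x'}),\qquad e_2=(\xi_x,\xi''),\qquad e_3=(\xi'',\xi_{x'}). \tag{4.2}$$

All listed pairs are close in $D[N]$, and $|\mathcal L|\le3|D|$. For a pair $e=(\xi,\xi')$, let $S(e)$ be the support of $\xi'-\xi$.

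*Step 2: lifting edges.* Write $Q=\pi(B)$, where the linear part of $\pi$ sends $\chi_i$ to $p_i\in\mathbf R^W$. Fix a preimage $y_\xi\in B$ of each $\xi\in D[N]\cap Q$.

Let $e=(\xi,\xi')$ be a pair in $D[N]$ whose segment is an edge of $Q$. The preimage of this edge is a face of $B$. Applying (B2) to that face gives

$$y_{\xi'}-y_\xi=\sum_{i,j}\varphi_{ij}(\chi_j-\chi_i),\qquad p_j-p_i=\lambda_{ij}(\xi'-\xi)\ \text{ if }\varphi_{ij}>0, \tag{4.3}$$

with $\varphi_{ij},\lambda_{ij}\ge0$ and $\sum\varphi_{ij}\lambda_{ij}=1$. So $\kappa_e(i)=\sum_j\varphi_{ij}\lambda_{ij}$ is a probability distribution on $E$. For all other pairs $e$ put $\kappa_e=0$. These choices are made independently of $\tau$.

*Step 3: random anchors.* Put $r=3|V|$, and let $d(i,l)$ be the number of coordinates in which $p_i$ and $p_l$ differ. Define a probability distribution on $E$ by

$$\nu_i(l)=Z_i^{-1}\exp(-d(i,l)/r).$$

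Its entropy is $\ln Z_i+\sum_l\nu_i(l)d(i,l)/r$, and $Z_i\ge1$. Hence

$$\sum_l\nu_i(l)d(i,l)\le r\ln m. \tag{4.4}$$

Given $\tau$, put $Y=\tau Y_0$, and let $d'(i,l)$ count only the differences outside $Y$. Partition $E$ into *blocks* by the relation $d'(i,l)=0$. For each block choose an *anchor* $l\in E$ with probability proportional to $\exp(-d'(i,l)/r)$, where $i$ is any member of the block. Since $d-r\le d'\le d$, this probability is at most $3\nu_i(l)$.

Put $q_i=(p_i-p_l)|_Y$, where $l$ is the anchor of the block of $i$. Call $i$ *bad for $e$* if $q_i$ has a nonzero coordinate in $Y-S(e)$. Let $\delta_e$ be the $\kappa_e$-measure of the elements bad for $e$, and put $\delta=\sum_{e\in\tau\mathcal L}\delta_e$.

Fix $e_0\in\mathcal L$, condition on $\tau e_0=e$, and take $u\notin S(e)$. The two vectors of $e$ have a common value at $u$. The element $\tau^{-1}u$ is uniform among the elements of its class at which both vectors of $e_0$ have that value. Of these, $N-1$ lie outside $Y_0$ and at most three lie in $Y_0$. So $u\in Y$ with conditional probability at most $3/N$.

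Therefore $i$ is bad for $e$ with conditional probability at most $\sum_l3\nu_i(l)\cdot3d(i,l)/N$. By (4.4),

$$\mathbf E\,\delta\le\frac{81|D||V|\ln m}{N}. \tag{4.5}$$

*Step 4: a face forces $\delta$ to be large.* Suppose that $\tau F_0$ is a face of $Q$, and fix any anchors. Relabel $W$ so that $\tau$ is the identity. Let $B'$ be the face of $B$ over $F_0$.

If $\chi_j-\chi_i$ is a feasible direction of $B'$, then $p_j-p_i$ vanishes outside $Y$. Then $i$ and $j$ have the same anchor, and $q_j-q_i=(p_j-p_i)|_Y$. By (B2), the map $y\mapsto\sum_iy(i)\Sigma q_i$ differs from $\Sigma\pi$ by a constant on $B'$. Up to a translation, it therefore sends $B'$ onto $\mathrm P(D)$ and $y_{\xi_x}$ to $x$.

For $e=(\xi,\xi')\in\mathcal L$ and $\psi:\mathbf R^Y\to\mathbf R$, write $\psi[e]=\psi[y_{\xi'}-y_\xi]$. If $\psi$ is $K$-Lipschitz and vanishes on the vectors supported in $S(e)$, then (4.3) gives

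$$|\psi[e]|=\Big|\sum\varphi_{ij}(\psi(q_j)-\psi(q_i))\Big|\le2K\delta_e, \tag{4.6}$$

because only the terms with $i$ bad can be nonzero.

Let $\theta:\mathbf R^V\to\mathbf R$ be $1$-Lipschitz and vanish on the axes, and put $\psi=\theta\circ\Sigma$. If $|S(e)|=1$, then $|\psi[e]|\le2\delta_e$. For a triple (4.2) put

$$\psi'(q)=\theta\big(q(v,1)\chi_v+q(w,1)\chi_w\big).$$

Then (4.6) applies to $\psi-\psi'$ on $e_1$, and to $\psi'$ on $e_2$ and $e_3$. Hence

$$|\psi[e_1]|=\big|(\psi-\psi')[e_1]+\psi'[e_2]+\psi'[e_3]\big|\le4\delta_{e_1}+2\delta_{e_2}+2\delta_{e_3}.$$

Summing along the tree gives $|\psi[y_{\xi_x}-y_{\xi_{x'}}]|\le4\delta$ for all $x,x'\in D$. Lemma 3.3, applied to $B'$ and the points $\Sigma q_i$, shows that $4\delta>\eta$, where $\eta$ depends only on $D$.

Now (4.1) follows from (4.5) and Markov's inequality, with $C=324|D||V|/\eta$. □

**Theorem 4.2:** *Let $D$ be a delta-matroid on $V$.*

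(i) *If $\mathrm P(D)$ is coverable, then so is each $P_N$, and $\operatorname{proj}_0(P_N)\le2|V|(2N+1)$.*

(ii) *Otherwise $\operatorname{proj}_0(P_N)\ge\exp(N/C)$ for all $N\ge1$, where $C$ depends only on $D$.*

(Proof) (i) Let $B$ be a signed covering of $\mathrm P(D)$. Let $B'$ consist of the $z\in\mathbf R^{\tilde W}$ such that $0\le\sigma z(u,\sigma)\le1$ for all $(u,\sigma)$ and

$$\Big(\sum_{u\in W_v}z(u,\sigma)-\sigma N\Big)_{(v,\sigma)\in\tilde V}\in B.$$

The last condition defines a base polyhedron, whose lattice consists of the unions of the sets $W_v\times\{\sigma\}$. So $B'$ is a base polytope by (B1). It is a signed covering of $P_N$ by (2.4).

(ii) Take $Q=P_N$ in Lemma 4.1. □

Thus a class of delta-matroids closed under blow-ups satisfies $\operatorname{proj}_0\le2^{o(n)}$ if and only if all its members are coverable, and then $\operatorname{proj}_0\le2n$.

### 4.2. Additional equations

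We say that a finite family $\mathcal Q$ of polytopes *determines* a polytope $P$ if $h_P=\min_{Q\in\mathcal Q}h_Q$. Every member then contains $P$. For any polytope, $h_P(s+\varepsilon z)=h_P(s)+\varepsilon h_{P^s}(z)$ for small $\varepsilon>0$. Hence, if $\mathcal Q$ determines $P$, then

$$\{Q^s\mid Q\in\mathcal Q,\ h_Q(s)=h_P(s)\}\ \text{ determines }P^s. \tag{4.7}$$

**Lemma 4.3:** *A polytope $P$ with $\operatorname{proj}_k(P)=m$ is determined by a family of at most $m^{2k}$ polytopes, each an $m$-image.*

(Proof) In (1.2), let $B$ be bounded, and write $\pi(y)=x_0+My$ and $H=\{y\mid Ky=b\}$. Delete redundant equations, so that the rows of $K$ together with $\chi_E$ are linearly independent. We may assume that $k\ge1$ rows remain. By linear programming duality,

$$h_P(s)=\langle s,x_0\rangle+\min_{\lambda\in\mathbf R^k}\{h_B(M^\top s-K^\top\lambda)+\langle\lambda,b\rangle\}.$$

Consider the hyperplanes in $\mathbf R^k$ on which two entries of $M^\top s-K^\top\lambda$ coincide. By (B3), the function being minimized is affine on each cell of this arrangement. The normals are the nonzero differences of columns of $K$, and they span $\mathbf R^k$. So the minimum is attained at a vertex of the arrangement.

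This vertex has the form $\lambda=A^\top s$, where the matrix $A$ depends only on a choice of $k$ pairs of elements. For each of these at most $m^{2k}$ matrices put

$$Q_A=\{\pi(y)-A(Ky-b)\mid y\in B\}.$$

Then $Q_A\supseteq P$, and $h_{Q_A}(s)=h_P(s)$ whenever $A^\top s$ attains the minimum. □

**Lemma 4.4:** *Let $\mathrm P(D)$ be non-coverable, put $t=3^{3|V|}$, and suppose $\ln m\le N/(2C)$. Then any family of $m$-images that determines the $R$-fold product $P_N^R$ has at least $(1-\frac1{2t})^{-R}$ members.*

(Proof) We use induction on $R$, the case $R=0$ being trivial. For a member $Q$, let $\bar Q\supseteq P_N$ be its projection to the first factor. By Lemma 4.1 there is a $\tau$ such that $F=\tau F_0$ is a face of $\bar Q$ for at most half of the members.

Put $Y=\tau Y_0$. Choose $s$ zero on $Y$, positive on $\tau U_0$ and negative elsewhere, so that $P_N^s=F$. Choose it generically, so that each $\bar Q^s$ lies in a translate of $\mathbf R^Y$. Say that $Q$ *passes* $z\in3^Y$ if

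$$h_{\bar Q}(s)=h_{P_N}(s)\quad\text{and}\quad h_{\bar Q^s}(z)=h_F(z).$$

If $Q$ passes every $z$, then $F\subseteq\bar Q^s\subseteq F+\mathbf R^Y$. Since $F$ is a copy of a bisubmodular polytope on $Y$, it follows that $\bar Q^s=F$.

So at least half of the members fail some $z$, and one $z$ is failed by at least a fraction $1/(2t)$ of them. Apply (4.7) with $(s,0)$ and then with $(z,0)$. The members that pass $z$ yield $m$-images that determine $F^z\times P_N^{R-1}$. Their projections to the last $R-1$ factors determine $P_N^{R-1}$, and the induction hypothesis applies. □

**Theorem 4.5:** *If $\mathrm P(D)$ is not coverable, there is a $c=c(D)>0$ such that, for all $N,R,k\ge1$,*

$$\ln\operatorname{proj}_k(P_N^R)\ge c\min\{N,R/k\}. \tag{4.8}$$

(Proof) By Lemmas 4.3 and 4.4, either $\ln m>N/(2C)$ or $2k\ln m\ge R/(2t)$. □

**Corollary 4.6:** *There is an absolute constant $c>0$ such that the following holds for all $n\ge24$.*

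(i) *Some even delta-matroid on $n$ elements has $\operatorname{proj}_0\ge2^{cn}$.*

(ii) *For each $k$ with $1\le k\le n/24$, some even delta-matroid on $n$ elements has $\operatorname{proj}_k\ge2^{c\sqrt{n/k}}$.*

(Proof) For (i), take $D_0[N]$ with $N=\lfloor n/24\rfloor$. For (ii), take $D_0[N]^R$ with $N=\lfloor\sqrt{n/(24k)}\rfloor$ and $R=kN$. In both cases add zero coordinates to reach $n$ elements. □

Part (i) is best possible up to the value of $c$, since a delta-matroid polytope has at most $2^n$ vertices. By (2.4), $P_N^R$ has $O(NR)$ facets for fixed $D$. It is therefore a section of a simplex of that size, and a lower bound for sections needs different examples.

## 5. Sections of Base Polyhedra

### 5.1. The construction

Let $u_1,\dots,u_5$ be a basis of $\mathbf R^5$, and consider the subspaces

$$\begin{gathered}
X_0=\operatorname{span}(u_5),\qquad X_1=\operatorname{span}(u_1,u_2,u_5),\qquad X_2=\operatorname{span}(u_3,u_4,u_5),\\
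X_3=\operatorname{span}(u_1+u_3,u_5),\qquad X_4=\operatorname{span}(u_2,u_4).
\end{gathered}$$

Put $r_+(S)=\dim\sum_{a\in S}X_a$, and let $r_-$ be obtained from $r_+$ by interchanging the indices $3$ and $4$. The two functions have the same restriction $r$ to the subsets of $\{1,2,3,4\}$. Indeed, the singletons have ranks $3,3,2,2$, the pair $\{1,2\}$ and all larger sets have rank $5$, and the other pairs have rank $4$.

For $s\in3^{\{0,\dots,4\}}$ let $S=\{a\ge1\mid s(a)=1\}$. Put $F(s)=r(S)$ if $s(0)=0$, and $F(s)=r_\pm(S\cup\{0\})$ if $s(0)=\pm1$. This function is nondecreasing and submodular in each orthant, so it is bisubmodular. The polytope $G=\mathrm P_*(F)$ contains $0$, $\pm\chi_0$ and the polymatroid of $r$.

Fix $N\ge2$. We call the elements of $\{1,\dots,N\}^5$ *points*, and the axis-parallel lines of this grid *lines*. Let $\ell_a(p)$ be the line through $p$ in direction $a\in\{1,\dots,5\}$. Let $V$ consist of the points, the lines and one further element $t$, so that $n=N^5+5N^4+1$.

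Order the points lexicographically, and let $|p|$ be the position of $p$. Order the lines of each direction lexicographically by their four fixed coordinates. If $p'<p$ and these points first differ in coordinate $a$, then

$$\ell_b(p')<\ell_b(p)\quad\text{for all }b\ne a. \tag{5.1}$$

Define the cone

$$\mathcal K=\{s\in\mathbf R^V\mid0\le s(\ell)\le s(t)\text{ for all lines }\ell,\ \ |s(p)|\le s(\ell_5(p))\text{ for all points }p\}.$$

The family $\mathcal F=\mathcal K\cap3^V$ is the set of ideals of a bidirected graph, and is closed under $\sqcup$ and $\sqcap$. Put $\varepsilon=2^{-N}$ and

$$f(s)=\sum_p\varepsilon^{|p|}F(s|_p),\qquad s|_p=\big(s(p),s(\ell_1(p)),\dots,s(\ell_4(p))\big). \tag{5.2}$$

Then $(\mathcal F,f)$ is a bisubmodular system. Throughout this section, $P=\mathrm P_*(f)$.

Let $G_p$ be the copy of $G$ on the coordinates $p,\ell_1(p),\dots,\ell_4(p)$. The polyhedron $P$ contains $\sum_p\varepsilon^{|p|}G_p$. Its recession cone contains the polar of $\mathcal K$, so $P$ is full-dimensional.

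### 5.2. Tight sets and anchors

Suppose that (1.3) holds with $B=\mathrm B(g)$ for a submodular system $(\mathcal D,g)$. Translating $B$, we may take $T$ linear. Put $w(u)=T^\top u$ and $w(A)=w(\chi_A)$. Full dimensionality gives $w(E)=0$ and $g(E)=0$. Thus

$$P=\{x\mid\forall A\in\mathcal D:\ \langle w(A),x\rangle\le g(A)\},$$

and $w(A)\in\mathcal K$ for every $A\in\mathcal D$.

A *sample* $\omega$ assigns a bit to each line and a sign to each point. It defines $s_\omega\in\mathcal F$ by

$$s_\omega(t)=1,\qquad s_\omega(\ell)=\omega(\ell),\qquad s_\omega(p)=\omega(p)\,\omega(\ell_5(p)).$$

This vector spans an extreme ray of $\mathcal K$. By linear programming duality, it is a nonnegative combination of vectors $w(A)$ whose inequalities are tight on $P^{s_\omega}$. All of these are multiples of $s_\omega$. So we can fix $A_\omega\in\mathcal D$ and $c_\omega>0$ with

$$w(A_\omega)=c_\omega s_\omega,\qquad g(A_\omega)\le c_\omega f(s_\omega). \tag{5.3}$$

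Let $v$ be a line or the element $t$. The modular function $A\mapsto w(A)(v)$ is nonnegative on $\mathcal D$ and vanishes at $E$. Applying (B2) to the zero function on $\mathcal D$, we get

$$w(u)(v)=\sum_{(i,j)}\varphi_v(i,j)\,(u(i)-u(j))\qquad(u\in\mathbf R^E). \tag{5.4}$$

Here $\varphi_v(i,j)>0$, and every member of $\mathcal D$ that contains $j$ also contains $i$. We call these pairs the *arcs of $v$*. A set $A$ *cuts* the arc $(i,j)$ if $i\in A$ and $j\notin A$. If $A\in\mathcal D$ and $w(A)(v)=0$, then $A$ separates the ends of no arc of $v$. The same construction applies to the functions $w(\cdot)(\ell_5(p))\pm w(\cdot)(p)$.

The *scale* of $\omega$ is the largest value $\gamma=\varphi_t(i,j)$ of an arc of $t$ cut by $A_\omega$. There are at most $m^2$ scales, and

$$\gamma\le c_\omega\le m^2\gamma. \tag{5.5}$$

The *state* of $\omega$ at a point $p$ consists of the sign of $p$ and the bits of the five lines through $p$. Its *past* at $p$ consists of the signs of the earlier points and, for each $a$, the bits of the lines of direction $a$ that precede $\ell_a(p)$.

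A *scene* consists of a point $p$, a value of the past at $p$, and a linear order on $E$. Given a scene, let $\Omega$ be the set of samples with this past. For each scale $\gamma$, let $\mathcal A_\gamma$ be the family of the sets $A_\omega$ such that $\omega\in\Omega$ has scale $\gamma$ and all five of its bits at $p$ are zero.

The *$\gamma$-blocks* are the classes of elements not separated by $\mathcal A_\gamma$. The *anchor* $\alpha_\gamma(i)$ is the first element of the $\gamma$-block of $i$. For a line through $p$, the two ends of any of its arcs lie in the same $\gamma$-block.

Let $\ell$ be a line through $p$, and let $z$ be a state in which $\ell$ has bit one. Choose $\omega\in\Omega$ uniformly among the samples with state $z$. Then choose an arc $(i,j)$ of $\ell$ cut by $A_\omega$, with probability $\varphi_\ell(i,j)/c_\omega$. Let $\mu_z^\ell$ be the distribution of the *record*

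$$(\gamma,i,j,\beta),\qquad\text{where }\gamma\text{ is the scale of }\omega\text{ and }\beta=\chi_{A_\omega}(\alpha_\gamma(i)).$$

Call a record *good* if $i$ is not separated from $\alpha_\gamma(i)$ by any $A_{\omega'}$ such that $\omega'\in\Omega$ has scale $\gamma$ and $\omega'(\ell)=0$. Define

$$\delta_\ell=1-\sum_{R\text{ good}}\min_z\mu_z^\ell(R),\qquad\delta=\sum_{\ell\ni p}\delta_\ell, \tag{5.6}$$

where the minimum is over the $32$ states in which $\ell$ has bit one.

### 5.3. The lower bound

**Lemma 5.1:** *Some scene satisfies $\delta\le320\sqrt{(\ln m)/N}+80(\ln m)/N$.*

(Proof) Fix a line $\ell$ with points $p_1<\dots<p_N$. By (5.1), the past at $p_{k+1}$ contains the past at $p_k$ and the state $z_k$ at $p_k$, except for the bit of $\ell$. None of these pasts contains that bit.

Choose $\omega$ uniformly subject to $\omega(\ell)=1$, let $\gamma$ be its scale, and choose an arc $(i,j)$ as above. Independently, choose a uniformly random order on $E$. All entropies below are conditional on this order.

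Consider the samples $\omega'$ of scale $\gamma$ that have $\omega'(\ell)=0$ and the same past at $p_k$ as $\omega$. Let $E_k$ be the set of elements that none of the sets $A_{\omega'}$ separates from $i$. Put $E_{N+1}=E$. Then $E_1\subseteq\dots\subseteq E_{N+1}$.

Let $\alpha_k$ be the first element of $E_k$, and let $\nu$ be the number of distinct $\alpha_k$. List $E$ so that each $E_k$ is an initial segment. Each $\alpha_k$ precedes, in the random order, all the elements listed before it. Hence

$$\mathbf E\,\nu\le1+\tfrac12+\dots+\tfrac1m\le1+\ln m.$$

The $\gamma$-block of $i$ at $p_k$ contains $E_k$. So the record at $p_k$ is good exactly when the anchor of this block is $\alpha_k$. If the other four bits of $z_k$ are zero, the block is contained in $E_{k+1}$. In that case a record that is not good forces $\alpha_{k+1}\ne\alpha_k$. Therefore

$$\sum_{k=1}^N\Pr[\text{the record at }p_k\text{ is not good}\mid\text{the other four bits of }z_k\text{ are zero}]\le16\ln m. \tag{5.7}$$

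Let $\Xi$ consist of $\gamma,i,j$ and the string of the $\nu$ values of $\chi_{A_\omega}$ at the successive distinct $\alpha_k$. Giving weight $4^{-\nu}$ to each string of length $\nu\ge1$ defines a probability distribution on strings. Since $m\ge2$, the entropy of $\Xi$ is therefore at most

$$4\ln m+(1+\ln m)\ln4\le8\ln m.$$

The tuple $R_k=(\gamma,i,j,\chi_{A_\omega}(\alpha_k))$ is determined by $\Xi$, the order and the past at $p_k$, since these determine $E_1,\dots,E_k$. By the chain rule for mutual information,

$$\sum_{k=1}^NI(R_k;z_k\mid\text{past at }p_k)\le8\ln m. \tag{5.8}$$

Given the scene at $p_k$, let $\mu'_z$ be the distribution of $R_k$ under $z_k=z$, and let $\bar\mu$ be the mean of these $32$ distributions. On good records, $\mu'_z=\mu_z^\ell$. Also, with $d_{\mathrm{TV}}$ the total variation distance,

$$\sum_R\min_z\mu'_z(R)\ge1-\sum_zd_{\mathrm{TV}}(\mu'_z,\bar\mu).$$

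Average over $k$, the past and the order. By (5.8), Pinsker's inequality and concavity, the last sum has mean at most $64\sqrt{(\ln m)/N}$. By (5.7), the records that are not good contribute at most $16(\ln m)/N$ on average to the left-hand side. So the mean of $\delta_\ell$ is at most the sum of these two bounds.

The past has the same distribution with and without the condition $\omega(\ell)=1$. Averaging over the lines of each direction and adding the five directions proves the lemma. □

**Lemma 5.2:** *There is an absolute constant $\eta_0>0$ such that every scene satisfies $\delta+m^7\varepsilon\ge\eta_0$.*

(Proof) Fix a scene with point $p$, write $\ell_a=\ell_a(p)$, and put $\eta=\delta+m^7\varepsilon$. All constants in $O(\cdot)$ below are absolute.

*Step 1: isolating the term of $p$.* Let $p'<p$. By (5.1), the past fixes the whole state at $p'$ except for at most one bit. So $s_\omega|_{p'}$ takes at most two values on $\Omega$, one a signed subset of the other. Choose a common maximizer $x_{p'}\in G_{p'}$. Put

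$$g_0(A)=\varepsilon^{-|p|}\Big(g(A)-\Big\langle w(A),\sum_{p'<p}\varepsilon^{|p'|}x_{p'}\Big\rangle\Big)\qquad(A\in\mathcal D),$$

and $g_0=+\infty$ outside $\mathcal D$. This function is submodular, and

$$g_0(A)\ge h_{G_p}(w(A))\ge0,\qquad g_0(A_\omega)\le c_\omega\big(F(s_\omega|_p)+10\varepsilon\big)\quad(\omega\in\Omega). \tag{5.9}$$

The first bound holds because $P\supseteq\sum_{p'}\varepsilon^{|p'|}G_{p'}$ and $0\in G$. The second follows from (5.3) and $F\le5$.

*Step 2: separating the blocks.* Fix a scale $\gamma$. Take a maximal chain $\emptyset=C_0\subset\dots\subset C_d=E$ in the lattice generated by $\mathcal A_\gamma\cup\{\emptyset,E\}$. Its successive differences are the $\gamma$-blocks.

Each $C_k\ne\emptyset,E$ is a union of at most $m$ intersections of at most $m$ members of $\mathcal A_\gamma$. Since $g_0$ is nonnegative and submodular, (5.5) and (5.9) give $g_0(C_k)\le10m^4\gamma\varepsilon$. By (5.4), $w(C_k)$ vanishes at the five lines through $p$. It vanishes at $p$ too, because $w(C_k)\in\mathcal K$.

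Define the submodular function

$$g_\gamma(A)=\sum_{k=1}^dg_0\big(C_{k-1}\cup(A\cap C_k)\big).$$

By (5.9) and the vanishing just noted, $g_\gamma(A)\ge h_{G_p}(w(A))$. Put $\Delta=10m^5\gamma\varepsilon$. Then $g_\gamma(U)\le\Delta$ for every union $U$ of $\gamma$-blocks. Adding the submodular inequalities for the pairs $A\cap C_k$ and $C_{k-1}$ gives $g_\gamma(A)\le g_0(A)+\Delta$. Hence

$$g_\gamma(A\cap U)+g_\gamma(A\cup U)\le g_0(A)+2\Delta. \tag{5.10}$$

*Step 3: averaging.* For an array $\Theta=(\theta^{\gamma,0},\theta^{\gamma,1})_\gamma$ of vectors in $[0,1]^E$, define

$$\mathbf H(\Theta)=\sum_\gamma\frac{\hat g_\gamma(\theta^{\gamma,0})+\hat g_\gamma(\chi_E-\theta^{\gamma,1})}{\gamma},\qquad\mathbf w(\Theta)=\sum_\gamma\frac{w(\theta^{\gamma,0}-\theta^{\gamma,1})}{\gamma}.$$

By (B3), $\mathbf H$ is submodular. By Step 2,

$$\mathbf H(\Theta)\ge h_{G_p}(\mathbf w(\Theta)). \tag{5.11}$$

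For $\omega\in\Omega$ of scale $\gamma$, put $\lambda_\omega^\gamma=\gamma/c_\omega\le1$, and let $U_\omega$ be the union of the $\gamma$-blocks whose anchors are not in $A_\omega$. Put $\lambda_\omega^\gamma=0$ for the other scales. For a state $z$, define $\Theta_z$ by

$$\theta_z^{\gamma,0}=\mathbf E\big[\lambda_\omega^\gamma\,\chi_{A_\omega\cap U_\omega}\big],\qquad\theta_z^{\gamma,1}=\mathbf E\big[\lambda_\omega^\gamma\,\chi_{E-(A_\omega\cup U_\omega)}\big],$$

where $\omega\in\Omega$ is uniform with state $z$.

We use the six states $1+,\ 1-,\ 2+,\ 2-,\ 3+,\ 4-$. In the state $a\sigma$, the sign is $\sigma$, the bits of $\ell_a$ and $\ell_5$ are one, and the other bits are zero. In each of these six states, $F(s_\omega|_p)=r(\{a\})$.

By convexity, (5.9) and (5.10), the term of $\gamma$ in $\mathbf H(\Theta_{a\sigma})$ is at most

$$\Pr[\omega\text{ has scale }\gamma]\,\big(r(\{a\})+10\varepsilon\big)+20m^5\varepsilon.$$

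Here the remaining weight $1-\lambda_\omega^\gamma$ is put on $\emptyset$ and $E$, where $g_\gamma\le\Delta$. Summing over $\gamma$ gives

$$\mathbf H(\Theta_{a\sigma})\le r(\{a\})+O(\eta). \tag{5.12}$$

*Step 4: lower bounds.* Let $\Theta$ be given by an expression in the six arrays $\Theta_{a\sigma}$, formed with $\vee$ and $\wedge$. Its *type* is the set obtained by replacing $\Theta_{a\sigma},\vee,\wedge$ by $\{a,5\},\cup,\cap$. We claim that

$$\mathbf w(\Theta)(\ell_a)\ge1-\delta\quad\text{for every }a\text{ in the type of }\Theta. \tag{5.13}$$

Put $\ell=\ell_a$. By (5.4), the left-hand side is the sum, over all records $R=(\gamma,i,j,\beta)$, of the increments

$$(-1)^\beta\gamma^{-1}\varphi_\ell(i,j)\big(\theta^{\gamma,\beta}(i)-\theta^{\gamma,\beta}(j)\big).$$

For $\Theta_z$, this increment equals $\mu_z^\ell(R)$ if $\ell$ has bit one in $z$, and equals zero otherwise. Since $\vee$ and $\wedge$ are monotone, all increments of $\Theta$ are nonnegative.

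Let $R$ be good. If $\ell$ has bit zero in $z$, then $\theta_z^{\gamma,\beta}(i)=\theta_z^{\gamma,\beta}(j)=0$. Write the expression as a join of meets. At these two entries we may delete every meet that involves such a $z$. Some meet remains, because $a$ is in the type. The remaining expression is monotone and commutes with adding a constant. So its increment is at least $\min_z\mu_z^\ell(R)$. Now (5.13) follows from (5.6).

Since $G$ contains the polymatroid of $r$, (5.11) and (5.13) give

$$\mathbf H(\Theta)\ge r(S)-O(\eta)\quad\text{if the type of }\Theta\text{ contains }S\subseteq\{1,2,3,4\}. \tag{5.14}$$

Next put $\Lambda_+=\Theta_{1+}\wedge\Theta_{2+}\wedge\Theta_{3+}$ and $\Lambda_-=\Theta_{1-}\wedge\Theta_{2-}\wedge\Theta_{4-}$. The function $w(\cdot)(\ell_5)-w(\cdot)(p)$ vanishes on $\mathcal A_\gamma$, and on $A_\omega$ whenever $\omega(p)=+1$. So the ends of each of its arcs lie in the same block, and they have equal entries in $\Theta_{1+}$, $\Theta_{2+}$ and $\Theta_{3+}$. Hence

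$$\mathbf w(\Lambda_+)(p)=\mathbf w(\Lambda_+)(\ell_5)\ge1-\delta.$$

Likewise $-\mathbf w(\Lambda_-)(p)\ge1-\delta$. Since $\pm\chi_0\in G$, we get $\mathbf H(\Lambda_\pm)\ge1-\delta$.

For every expression $\Theta$ and each of the six states $z$, submodularity, (5.12) and (5.14) give

$$\mathbf H(\Theta\wedge\Theta_z)\le\mathbf H(\Theta)+\mathbf H(\Theta_z)-\mathbf H(\Theta\vee\Theta_z)\le\mathbf H(\Theta)+O(\eta).$$

Applying this three times, we obtain

$$\mathbf H(\Theta)\ge1-O(\eta)\quad\text{if }\Theta\ge\Lambda_+\text{ or }\Theta\ge\Lambda_-. \tag{5.15}$$

*Step 5: conclusion.* Put

$$\Psi_a=\Theta_{a+}\vee\Theta_{a-}\ \ (a=1,2),\qquad\Psi_0=\Psi_1\wedge\Psi_2,\qquad\Psi_3=\Psi_0\vee\Theta_{3+},\qquad\Psi_4=\Psi_0\vee\Theta_{4-}.$$

Note that $\Psi_0\wedge\Theta_{3+}\ge\Lambda_+$ and $\Psi_0\wedge\Theta_{4-}\ge\Lambda_-$. Up to terms $O(\eta)$, submodularity with (5.12), (5.14) and (5.15) yields, in turn,

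$$\begin{aligned}
\mathbf H(\Psi_1),\ \mathbf H(\Psi_2)&\le3+3-3=3,\\
\mathbf H(\Psi_0)&\le3+3-5=1,\\
\mathbf H(\Psi_3),\ \mathbf H(\Psi_4)&\le1+2-1=2.
\end{aligned}$$

The type of $\Psi_3\vee\Psi_4$ contains $\{3,4\}$, and $\Psi_3\wedge\Psi_4\ge\Lambda_+$. Therefore

$$4+1-O(\eta)\le\mathbf H(\Psi_3\vee\Psi_4)+\mathbf H(\Psi_3\wedge\Psi_4)\le2+2+O(\eta).$$

So $\eta$ is at least a positive absolute constant. □

**Theorem 5.3:** *There is an absolute constant $c>0$ such that, for every $N\ge2$, the unbounded bisubmodular polyhedron $P$ defined by (5.2) on $n=N^5+5N^4+1$ elements satisfies*

$$\operatorname{sec}(P)\ge\exp(cN)=2^{\Omega(n^{1/5})}.$$

(Proof) Suppose that $\ln m\le cN$, where $c<1/20$. Lemma 5.1 gives a scene with $\delta\le400\sqrt c$. Since $m\ge2$, we also have

$$m^7\varepsilon\le m^{7-(\ln2)/c}\le2^{7-(\ln2)/c}.$$

Both bounds tend to zero with $c$. For a sufficiently small $c$ this contradicts Lemma 5.2. □

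Finally, note that the greedy algorithm shows $P$ to be the vector sum of the $N^5$ polytopes $\varepsilon^{|p|}G_p$ and the polar of $\mathcal K$. Each of these polytopes has a bounded number of vertices, and the cone has $O(n)$ generators. Hence $\operatorname{proj}_0(P)=O(n)$. Together with Section 4, this shows that neither $\operatorname{proj}_0$ nor $\operatorname{sec}$ is bounded by a polynomial in $n$ and the other, even on bisubmodular polyhedra.
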